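\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stable matchings with random participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study many-to-one markets with strict preferences in which workers take part independently with a common probability.
Our main result is an exact equivalence between random absences and random extra positions.
It gives the distribution of the whole firm-optimal stable matching, and of each individual worker's partner in the worker-optimal one.
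For a Poisson sample of workers with no tied ranks, it says that the firm-optimal cutoffs have exactly the distribution of the clearing cutoffs of a continuum market with independent Gamma capacities.
We deduce a limit on what assignment constraints can achieve, valid for arbitrary strict preferences and any number of firms.
If workers are independently absent with probability at least $\eps$, then a worker who lists $L$ firms, each with at least $q$ positions, has in expectation at most $5\sigma+3\sigma^2$ stable partners beyond the first, where $\sigma^2=L/(\eps q)$.
The order of the leading term cannot be improved.
Finally, for a fixed set of workers and independent priority lotteries at the firms, the probability of each worker-optimal outcome is an explicit determinant.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

A market with workers on one side and firms on the other can have many stable matchings, and a market designer may care which of them is used.
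\citet{GNY} give the designer an algorithm that lists the stable matchings in which specified pairs do or do not appear.
The algorithm takes the participants as given.
In this paper we ask what can be said before it is known who will take part.

Suppose that a health authority has collected the preferences of junior doctors and hospitals.
Some of the doctors will withdraw before the match is run.
The authority would like to know the chance that a rural hospital can fill its posts from its shortlist, and the chance that doctor $A$ obtains her first choice under deferred acceptance.
It would also like to know whether it will have any say over where doctor $A$ works, or whether every stable matching will send her to the same place.
These questions look difficult, because one withdrawal starts a chain of reassignments that can visit each hospital many times.

\medskip

{\sc Stable Matchings with Random Participation}: {\em Given a many-to-one market in which each worker takes part independently with probability $p$, how are the extremal stable matchings distributed?
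How many stable partners can a worker expect to have?}

\medskip

Our main contribution is an identity that moves the randomness from the workers to the firms.
Let each firm toss a coin with bias $p$ until it has one head for each of its positions, and give it one position for each \emph{toss}.
Compute the firm-optimal stable matching with these enlarged quotas and with everybody present.
Then let each firm keep its $i$th best hire exactly when its $i$th toss was a head.
The result has the same distribution as the firm-optimal stable matching with random participation (Theorem~\ref{thm:main}).
Under worker-proposing deferred acceptance, each participating worker faces the same lottery whether the other workers are randomly absent or the quotas are randomly enlarged.
Both statements hold in every market with strict preferences.

The identity has a counterpart for workers drawn from a distribution.
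Such markets are commonly approximated by the continuum model of \citet{AL}.
We show that the approximation becomes exact when the capacities of the continuum market are randomised.
For a Poisson sample without tied ranks, a quota $q_f$ is replaced by an independent Gamma variable with mean $q_f$.
This gives the exact distribution of the firm-optimal cutoffs and of each worker's worker-optimal partner (Theorem~\ref{thm:continuum}).
The market may be of any size, and a worker's preferences and her ranks at the firms may be correlated in any way.

We then answer the second question.
Suppose that workers are independently absent with probability at least $\eps$.
A worker who lists $L$ firms with quotas at least $q$ has, in expectation, at most $5\sigma+3\sigma^2$ stable partners beyond the first, where $\sigma=\sqrt{L/(\eps q)}$ (Theorem~\ref{thm:core}).
There are markets in which the expectation is at least $\sigma/12$.
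The bound does not depend on the preferences or on the numbers of workers and firms.
Hence, whenever $\eps q$ is large compared with $L$, a designer who insists on stability can expect to influence the placement of only a small fraction of workers.
The bound says nothing useful about one-to-one markets.

Lastly we consider a fixed set of workers and firms that draw their rankings independently, as in school choice with a separate lottery at each school.
The probability that worker-proposing deferred acceptance returns a given matching is then a determinant.
For uniform tie-breaking, all possible outcomes and their probabilities can be found in time polynomial in the size of the market and the number of outcomes (Theorem~\ref{thm:det}).

We continue the introduction with a sketch of the argument and a discussion of earlier work.
Section~\ref{sec:model} sets out the model.
Section~\ref{sec:frontiers} develops the deterministic tools.
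Section~\ref{sec:results} states the theorems and works through an example.
Proofs are in Appendix~\ref{app:proofs}, and the lower bound is in Appendix~\ref{app:tight}.

\subsection{Overview of the argument}

A stable matching can be described by saying how far down its list each firm makes offers.
Call a firm's least preferred hire its \emph{marginal} worker, and let the firm point to the source of that worker's second-best offer.
If these pointers form a cycle, then the firms on it can pass their marginal workers along and all gain.
The matching is firm-optimal exactly when there is no cycle.

This test involves only the marginal workers.
Any other hire can be removed, together with her position, and the remaining matching is still firm-optimal.
So fix a vector $k$ of enlarged quotas and consider the firm-optimal offers when everybody is present.
The same offers are firm-optimal for the true quotas $q$ precisely when, at each firm $f$, the marginal worker and exactly $q_f-1$ of the other $k_f-1$ hires take part.
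Different firms hire different workers.
The probability of this event is therefore a product over firms in which the preferences do not appear.

For the bound on stable partners we use a second observation.
Suppose that $f$ is a stable partner of $w$, but not her worst.
Then taking one position away from $f$ pushes even her best stable partner below $f$.
By the identity, the quota of $f$ behaves as if it were random, with a spread that is large when $\eps q_f$ is large.
The loss of one position then changes the distribution of outcomes very little.
Adding these changes over $w$'s list would give a bound linear in $L$.
The independence of the random quotas reduces this to $\sqrt L$.

\subsection{Related work}

\citet{GNY} point out that, by the rural hospitals theorem, a designer can affect only who is paired with whom.
Theorem~\ref{thm:core} measures how much of that freedom survives random absences.
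Random arrivals and departures also appear in the two-stage optimisation problem of \citet{FFH}, who handle them by listing or sampling scenarios.

The closest work to Theorem~\ref{thm:continuum} is that of \citet{AL} and \citet{Arnosti}.
The former fix the number of firms and show that finite markets converge to a continuum market when that market has a unique stable matching.
The latter modifies the continuum model by treating the interest in each school as Poisson, and finds that the resulting predictions agree closely with simulations of small markets.
We randomise the capacities and clear the market afresh for each draw.
To our knowledge, neither the exactness of this construction nor Theorem~\ref{thm:main} has been observed before.

That most participants have a single stable partner is known in several random models.
\citet{IM} and \citet{KP} let the number of firms grow, with short lists generated from a distribution over firms.
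\citet{AKL} treat uniformly random preferences and show that an imbalance of one agent suffices.
The convergence result of \citet{AL} applies to a fixed number of large firms.
Theorem~\ref{thm:core} needs large quotas, but it allows preferences chosen by an adversary and gives an explicit rate that is uniform in the number of firms.

Several of our ingredients are known.
The cycle test is the test for an exposed rotation \citep{IL,GI}.
Lemma~\ref{lem:extra}(i) is the menu description of deferred acceptance due to \citet{GHT}.
We prove both in the form that we need.
Conditioning on the few sample points that determine a solution is the method of \citet{CS} in geometry, and \citet{CG} use the same idea to obtain an exact Beta law for a class of random convex programs.
The Dirichlet law in Theorem~\ref{thm:continuum} resembles the one for the statistically equivalent blocks of \citet{Tukey}.
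Those blocks are cut off once and for all, whereas a firm can lose its hires and replace them many times.

For random rankings, \citet{Aziz} compute the probability that a matching is stable when only one side is uncertain.
\citet{Mauras}, extending integral formulas of Knuth and of \citet{Pittel}, expresses the probability that a matching is extremal by inclusion--exclusion over rotations.
Theorem~\ref{thm:det} can be read as saying that, with randomness on the firms' side only, a sum of this kind collapses to a determinant.

\section{Matching problems with random participation}\label{sec:model}

Section~\ref{sec:markets} defines the problem, and Section~\ref{sec:cutoffs} restates it in terms of cutoffs.

\subsection{Markets and stability}\label{sec:markets}

A \emph{market} $P$ has a finite set $W$ of workers and a finite set $F$ of firms.
Each participant has a strict preference list over some members of the other side, and $w$ lists $f$ if and only if $f$ lists $w$.
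Firm $f$ has an integer quota $q_f\ge1$.
We write $\succ_w$ for the preference of $w$, with the outcome $\emptyset$ of being unmatched placed below every firm that she lists.

A \emph{matching} $\mu$ assigns each worker $w$ to a firm $\mu(w)$ on her list or to $\emptyset$, so that each firm $f$ receives a set $\mu(f)$ of at most $q_f$ workers.
A pair $(w,f)$ \emph{blocks} $\mu$ if $f\succ_w\mu(w)$, and $f$ either has a vacancy or prefers $w$ to a member of $\mu(f)$.
A matching without such a pair is \emph{stable}.
Firm $f$ is a \emph{stable partner} of $w$ if some stable matching assigns $w$ to $f$.
The \emph{worker-optimal} stable matching $\mu_W$ gives every worker her best stable outcome, and the \emph{firm-optimal} stable matching $\mu_F$ gives every worker her worst \citep{GS,RS}.

\begin{definition}
An \emph{alternative} for $w$ is a stable partner of $w$ other than $\mu_F(w)$.
We write $a(w)$ for the number of alternatives for $w$.
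\end{definition}

If $a(w)=0$, then an assignment constraint on $w$ is met by all stable matchings or by none.

\begin{definition}
For $0<p<1$, the random market $P_p$ is obtained from $P$ by keeping each worker independently with probability $p$.
Absent workers are struck from the firms' lists, and the quotas do not change.
\end{definition}

\begin{example}\label{ex:main}
There are three workers and two firms, each with one position.
The lists, from best to worst, are as follows.
\begin{align*}
&w_1:\ f_1,\ f_2 & f_1&:\ w_2,\ w_3,\ w_1\\
&w_2:\ f_2,\ f_1 & f_2&:\ w_1,\ w_2\\
&w_3:\ f_1
\end{align*}
With everybody present, the only stable matching is $\{(w_1,f_2),(w_2,f_1)\}$.
If $w_3$ alone is absent, then $\{(w_1,f_1),(w_2,f_2)\}$ is stable too.
So an absence can create alternatives.
\end{example}

\subsection{Markets in terms of cutoffs}\label{sec:cutoffs}

We encode the list of $f$ by distinct positive real \emph{ranks} $r_f(w)$, with smaller ranks preferred.
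A worker keeps her ranks when others leave.
To dispose of vacancies, we give each firm an infinite sequence of \emph{fillers}.
These are artificial workers who list only that firm, and whose ranks exceed those of all real workers and tend to infinity.
A finite set of real workers together with such fillers is a \emph{population}.

At a \emph{cutoff vector} $c\in[0,\infty)^F$, worker $w$ has an \emph{offer} from each firm $f$ on her list with $r_f(w)\le c_f$.
Her \emph{choice} $\ch(w,c)$ is her best offer, or $\emptyset$ if she has none.
The workers who choose $f$ are its \emph{hires}.
Their number in a population $X$ is $d_f(X,c)$, and $c$ \emph{clears} $(X,q)$ if $d(X,c)=q$.

The stable matchings are exactly the matchings formed by the choices of the real workers at clearing cutoffs.
Indeed, if $c$ clears and a real worker $w$ prefers $f$ to her choice, then $r_f(w)>c_f$, so $f$ is full of real workers whom it prefers to $w$.
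Conversely, given a stable matching, fill the vacancies with the best fillers and let $c_f$ be the rank of the worst worker at $f$.
By stability nobody has an offer better than her assignment.

The following property is immediate from the definition of a choice.
\begin{quote}
(S)\quad Let $S\subseteq F$. Suppose that $c'_f\ge c_f$ for $f\in S$ and $c'_f\le c_f$ for $f\notin S$.
Then every worker who chooses a firm in $S$ at $c$ also chooses a firm in $S$ at $c'$.
\end{quote}

\section{Frontiers}\label{sec:frontiers}

The three lemmas of this section involve no randomness.
Inequalities between vectors are coordinatewise, and $e_f$ is the unit vector of firm $f$.
The first lemma describes firm-proposing deferred acceptance.

\begin{lemma}\label{lem:least}
Among the vectors $c$ with $d(X,c)\ge q$ there is a least one, denoted $c(X,q)$.
It clears $(X,q)$, it yields the firm-optimal stable matching, and it is nondecreasing in $q$.
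\end{lemma}

We next show how to recognise $c(X,q)$ from one worker per firm.

\begin{definition}
Let $B=(b_f)_{f\in F}$ be a tuple of workers such that $b_f$ lists $f$, and put $c^B_f=r_f(b_f)$.
Suppose that each $b_f$ chooses $f$ at $c^B$.
Form a digraph on $F$ with an arc from $f$ to $g$ whenever $g$ is the second-best offer of $b_f$ at $c^B$.
We call $B$ a \emph{frontier} if this digraph has no cycle.
\end{definition}

Whether $B$ is a frontier depends neither on the other workers nor on the quotas.

\begin{lemma}\label{lem:frontier}
We have $c=c(X,q)$ if and only if $c$ clears $(X,q)$ and $c=c^B$ for some frontier $B$ whose members belong to $X$.
\end{lemma}

Thus the frontiers in a population are in bijection with the vectors of positive quotas.
The last lemma shows that firm-optimal cutoffs also carry information about the worker-optimal matching, provided that they are computed without the worker in question.

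\begin{lemma}\label{lem:extra}
Let $X$ and $X+w$ be populations, where $w\notin X$. In (i) and (iii), let $w$ be real.
\begin{enumerate}[label=(\roman*)]
\item The worker-optimal stable matching of $(X+w,q)$ assigns $w$ to $\ch(w,c(X,q))$.
\item We have $\ch(w,c(X,q))=f$ if and only if $w$ is among the $q_f$ best hires of $f$ at $c(X+w,q+e_f)$. In that case $c(X+w,q+e_f)=c(X,q)$.
\item If $f$ is an alternative for $w$ in $(X+w,q)$ and $q_f\ge2$, then
\[
\ch(w,c(X,q))\ \succeq_w\ f\ \succ_w\ \ch(w,c(X,q-e_f)).
\]
\end{enumerate}
\end{lemma}

\section{The results}\label{sec:results}

We state the four theorems in turn, and then return to Example~\ref{ex:main}.

\subsection{Absent workers as extra positions}

The following procedure runs deferred acceptance with every worker present.

\begin{algorithm}\label{alg:coins}
The input is a market $P$ and a probability $p$.
\begin{description}
\item[Step 1.] Independently, each firm $f$ tosses a coin with probability $p$ of heads until it has seen $q_f$ heads. Let $K_f$ be the number of tosses.
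\item[Step 2.] Compute the firm-optimal stable matching of $P$ with quotas $K=(K_f)_{f\in F}$.
\item[Step 3.] For each $i$, each firm keeps its $i$th best hire, if it has one, exactly when its $i$th toss was a head. Return the pairs that are kept.
\end{description}
\end{algorithm}

Let $X$ be a population representing $P$.
Let $X_p$ be obtained by keeping each member of $X$, fillers included, independently with probability $p$.
Almost surely $X_p$ is a population, and it represents $P_p$.

\begin{theorem}\label{thm:main}
Let $P$ be any market and let $0<p<1$.
\begin{enumerate}[label=(\roman*)]
\item The output of Algorithm~\ref{alg:coins} has the same distribution as the firm-optimal stable matching of $P_p$.
Also, $c(X_p,q)$ has the same distribution as $c(X,K)$.
\item For each worker $w$, conditional on her taking part, her assignment in the worker-optimal stable matching of $P_p$ has the same distribution as her assignment in the worker-optimal stable matching of $P$ with quotas $K$.
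\end{enumerate}
\end{theorem}

By the rural hospitals theorem, part (i) gives the distribution of the set of employed workers, and of the vector of vacancies, in every stable matching.
It also settles a natural class of assignment constraints.
Suppose that each of several firms must fill all its positions from a given initial segment of its original list.
These are upper bounds on cutoffs, so they can be met if and only if the least clearing vector meets them.
They are therefore feasible in $P_p$ with exactly the probability that they are feasible in $P$ with quotas $K$.

Part (ii) concerns one worker at a time.
We make no claim about the joint distribution of the whole worker-optimal matching.

\subsection{Finite markets as continuum markets}

A \emph{type} consists of a preference list and a rank in $(0,1]$ at each firm on that list.
Let $\eta$ be a finite measure on types.
We assume that $\eta$ \emph{has no ties}: for every $f$ and $t$, the types with rank $t$ at $f$ have measure zero.
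Extend $\eta$ to a measure $\eta^+$ by giving each firm fillers whose ranks follow Lebesgue measure on $(1,\infty)$, and put
\[
D_f(c)=\eta^+\{x:\ch(x,c)=f\}.
\]
The equation $D(c)=\gamma$ says that $c$ clears the continuum market with capacities $\gamma$.
A cutoff above $1$ means that the firm accepts everybody and has capacity left over.

A \emph{Poisson market} has as its population a Poisson process with intensity $\eta^+$.
In other words, the number of real workers is Poisson with mean equal to the total mass of $\eta$, and their types are independent draws from $\eta$, normalised.

\begin{theorem}\label{thm:continuum}
Let $\eta$ have no ties.
For almost every $\gamma\in(0,\infty)^F$ the equation $D(c)=\gamma$ has exactly one solution, denoted $c(\eta,\gamma)$.
The firm-optimal cutoffs $c(X,q)$ have the same distribution as $c(\eta,\Gamma)$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
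\item $X$ is a Poisson market, and the $\Gamma_f$ are independent Gamma variables with shapes $q_f$ and scale $1$.
\item $\eta$ is a probability measure on types that list every firm, the real workers of $X$ are $n\ge\sum_fq_f$ independent draws from $\eta$, and $(\Gamma,1-\sum_f\Gamma_f)$ is Dirichlet with parameters $(q,n+1-\sum_fq_f)$.
\end{enumerate}
In both cases, if one further worker of a given type $x$ joins the market, then her worker-optimal assignment has the same distribution as $\ch(x,c(\eta,\Gamma))$.
\end{theorem}

In particular, the distribution of $D(c(X,q))$ does not depend on $\eta$.
With a single firm, case (ii) is the familiar fact that a continuous distribution function, evaluated at an order statistic, has a Beta distribution.
No density is assumed, so the theorem covers a single lottery shared by all firms as well as separate lotteries.

\subsection{The number of stable partners}

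\begin{theorem}\label{thm:core}
Let $w$ be a worker who takes part, and let $F_w$ be the set of firms on her list.
\begin{enumerate}[label=(\roman*)]
\item In any market, suppose that the other workers are absent independently, each with probability at least $\eps\in(0,1)$. Then
\[
\E[a(w)]\le5\sigma+3\sigma^2,\qquad\text{where}\quad\sigma^2=\sum_{f\in F_w}\frac1{\eps q_f}.
\]
\item Suppose that $w$ has a given type, that the other workers form a Poisson market whose measure has no ties, and that $q_f\ge3$ for all $f\in F_w$. Then
\[
\E[a(w)]\le\Big(\sum_{f\in F_w}\frac1{q_f-2}\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}

The same expressions bound the probability that the designer has any say over the placement of $w$.
Only the quotas of the firms that $w$ lists enter them.
The rest of the market may contain small firms and long lists.

Appendix~\ref{app:tight} gives a family of markets with $\E[a(w)]\ge\sigma/12$.
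It also shows why some uncertainty about the number of participants is needed: in those markets, whenever that number equals the number of positions, every participating worker has at least $L/2$ stable partners, where $L$ is the number of firms.

\subsection{Lotteries over priorities}

Now let all workers take part, with fixed strict lists.
Each firm draws a strict ranking of the workers who list it, independently of the other firms.
For a matching $\mu$, let $U_f=\{w:f\succ_w\mu(w)\}$.
For $w\in U_f$, let $\pi_f(w)$ be the probability that $f$ ranks all of $\mu(f)$ above $w$, and $w$ above the rest of $U_f$.
With the convention $e_\emptyset=0$, let $A(\mu)$ be the $F\times F$ matrix whose row $f$ is
\[
A_f(\mu)=
\begin{cases}
e_f&\text{if }U_f=\emptyset,\\
\sum_{w\in U_f}\pi_f(w)\,(e_f-e_{\mu(w)})&\text{if }U_f\ne\emptyset\text{ and }|\mu(f)|=q_f,\\
0&\text{otherwise.}
\end{cases}
\]
We speak of \emph{uniform tie-breaking} when each firm has ordered priority classes and orders each class uniformly and independently at random.

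\begin{theorem}\label{thm:det}
If the firms' rankings are independent, then $\mu$ is the worker-optimal stable matching with probability $\det A(\mu)$.
Under uniform tie-breaking, all $s$ matchings that have positive probability can be listed with their exact probabilities, deterministically and in time polynomial in $s$ and the size of the market.
\end{theorem}

\subsection{An example}

We run Algorithm~\ref{alg:coins} on Example~\ref{ex:main}, writing $\eps=1-p$.
Each firm tosses until its first head.
The table lists the hires in Step 2 from best to worst, and dots stand for further tosses that do not affect the output.

\begin{center}
\begin{tabular}{ll|ll|l|l}
\multicolumn{2}{c|}{Tosses}&\multicolumn{2}{c|}{Hires in Step 2}&Output&Probability\\
$f_1$&$f_2$&$f_1$&$f_2$&&\\ \hline
H&H&$w_2$&$w_1$&$(w_2,f_1),(w_1,f_2)$&$p^2$\\
H&TH&$w_3$&$w_1,w_2$&$(w_3,f_1),(w_2,f_2)$&$p^2\eps$\\
H&TT\dots&$w_3$&$w_1,w_2$&$(w_3,f_1)$&$p\eps^2$\\
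TH&H&$w_2,w_3$&$w_1$&$(w_3,f_1),(w_1,f_2)$&$p^2\eps$\\
TH&T\dots&$w_3,w_1$&$w_2$&$(w_1,f_1)$&$p\eps^2$\\
TT\dots&H&$w_3,w_1$&$w_2$&$(w_2,f_2)$&$p\eps^2$\\
TT\dots&T\dots&$w_3,w_1$&$w_2$&no pairs&$\eps^3$
\end{tabular}
\end{center}

In $P_p$, the first output is firm-optimal exactly when $w_1$ and $w_2$ both take part.
Each of the other outputs is firm-optimal exactly when the workers it names are the only participants.
The probabilities agree, as Theorem~\ref{thm:main}(i) requires.

For part (ii), consider $w_2$.
Given that she takes part, worker-proposing deferred acceptance sends her to $f_1$ when $w_1$ and $w_3$ are both present, and to $f_2$ otherwise.
With everybody present and quotas $K$, it sends her to $f_1$ when $K=(1,1)$, and to $f_2$ otherwise.
Both events have probability $p^2$.

\newpage
\appendix
\section*{APPENDIX}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:least}]
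Start with $c=0$.
While some firm has $d_f(X,c)<q_f$, raise $c_f$ to the next rank on its list.
Such a step raises $d_f$ by at most one and raises no other $d_g$, so $d(X,c)\le q$ throughout.
No $c_f$ passes the rank of the $q_f$th filler of $f$.
Hence the process stops, and it stops at a clearing vector.

Let $d(X,c')\ge q$.
We claim that $c\le c'$ throughout.
Suppose that $c\le c'$ and that the next step would raise $c_f$ above $c'_f$.
Then $f$ makes the same offers at $c$ and $c'$, and every other offer made at $c$ is also made at $c'$.
So everybody who chooses $f$ at $c'$ does so at $c$.
This gives $d_f(X,c)\ge q_f$, and the step would not be taken.

The final vector is thus the least one with $d\ge q$, and monotonicity in $q$ follows.
It gives every worker a subset of the offers she has at any other clearing vector, so it yields $\mu_F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frontier}]
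Let $c=c(X,q)$ and let $b_f$ be the worst hire of $f$.
Lowering $c_f$ to $r_f(b_f)$ changes no choice, so $c=c^B$ by minimality.
Suppose that the digraph of $B$ has a cycle.
For each $f$ on the cycle, lower $c_f$ slightly, so that only its offer to $b_f$ is withdrawn.
The workers $b_f$ are distinct, so each of those affected loses just her best offer and moves to the next firm on the cycle.
The new vector still clears, which contradicts minimality.
Hence $B$ is a frontier.

Conversely, let $c=c^B$ clear $(X,q)$, where $B$ is a frontier in $X$.
Put $c'=c(X,q)\le c$, and suppose that $S=\{f:c'_f<c_f\}$ is nonempty.
By (S), everybody who chooses in $S$ at $c'$ also does so at $c$.
Both sets of workers have size $\sum_{f\in S}q_f$, so they coincide.

Take $f\in S$.
As $b_f$ chooses $f$ at $c$, she chooses some $h\in S$ at $c'$, and $h\ne f$ because $c'_f<r_f(b_f)$.
She has an offer from $h$ at $c$ too.
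So she has a second-best offer $g$ at $c$, and she likes $g$ at least as much as $h$.
If $g\notin S$, then $g$ is strictly better than $h$ and is available at $c'$, which is impossible.
Thus every firm in $S$ has an arc to a firm in $S$, and the digraph has a cycle.
This contradiction gives $c=c'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Write $c=c(X,q)$.

(i) Let $f$ be a stable partner of $w$, and let $\tilde c$ be a vector that clears $(X+w,q)$ at which $w$ chooses $f$.
Then $d(X,\tilde c)=q-e_f$.
Put $S=\{g:\tilde c_g\ge c_g\}$.
By (S), the firms in $S$ hire at least $\sum_{g\in S}q_g$ members of $X$ at $\tilde c$, so $f\notin S$.
Hence $c_f>\tilde c_f\ge r_f(w)$, and $\ch(w,c)\succeq_wf$.
In particular, if $\ch(w,c)=\emptyset$, then $w$ has no stable partner.

Now let $\ch(w,c)=g\in F$.
Let $w'$ be $w$ with all firms below $g$ removed from her list, and put $\hat c=c(X+w',q)$.
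If $w'$ had no offer at $\hat c$, then $\hat c$ would clear $(X,q)$.
This would give $\hat c\ge c$, and so $w'$ would have an offer from $g$.
Therefore $w'$ chooses a firm at least as good as $g$ at $\hat c$.
Worker $w$ makes the same choice, so $\hat c$ clears $(X+w,q)$ and gives her a stable partner at least as good as $g$.

(ii) Suppose that $\ch(w,c)=f$.
Then $c$ clears $(X+w,q+e_f)$, and $c=c^B$ for a frontier $B$ in $X$.
By Lemma~\ref{lem:frontier}, $c=c(X+w,q+e_f)$.
The worst hire of $f$ is $b_f\ne w$, so $w$ is among its $q_f$ best hires.

Conversely, let $B$ be the frontier with $c^B=c(X+w,q+e_f)$, and let $w$ be among the $q_f$ best hires of $f$ there.
Then $w\ne b_f$, and $w\neq b_g$ for $g\ne f$ because $b_g$ chooses $g$.
So $B$ lies in $X$, and $c^B$ clears $(X,q)$.
Lemma~\ref{lem:frontier} gives $c^B=c$, whence $\ch(w,c)=f$.

(iii) The first comparison follows from (i).
With $\tilde c$ as in the proof of (i), Lemma~\ref{lem:least} gives $c(X,q-e_f)\le\tilde c$.
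So the choice of $w$ at $c(X,q-e_f)$ is no better than $f$.
If it were $f$, then (ii), applied to the quotas $q-e_f$, would show that $w$ chooses $f$ at $c(X+w,q)$.
That means $f=\mu_F(w)$, and $f$ would not be an alternative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) An outcome $\tau$ of Step 1 specifies, for each $f$, a sequence of $k_f$ tosses that contains $q_f$ heads and ends in a head.
Its probability is
\begin{equation}\label{eq:prob}
\prod_{f\in F}p^{q_f}(1-p)^{k_f-q_f}.
\end{equation}
At $c(X,k)$, firm $f$ has exactly $k_f$ hires in $X$, counting fillers.
Let $E_\tau$ be the event that, for all $f$ and all $i\le k_f$, the $i$th best of these hires belongs to $X_p$ if and only if the $i$th toss of $f$ in $\tau$ is a head.
The workers involved are all distinct, so $E_\tau$ also has probability \eqref{eq:prob}.

On $E_\tau$, the vector $c(X,k)$ clears $(X_p,q)$.
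Its frontier consists of the worst hires, and these belong to $X_p$ because each sequence ends in a head.
Lemma~\ref{lem:frontier} therefore gives $c(X_p,q)=c(X,k)$.
Fillers come last in each firm's order, so on $E_\tau$ the firm-optimal stable matching of $P_p$ is exactly what Algorithm~\ref{alg:coins} returns on $\tau$.

The events $E_\tau$ are pairwise disjoint.
Indeed, on $E_\tau$ we can recover $k$ as $d(X,c(X_p,q))$, and then recover $\tau$ from $k$ and $X_p$.
By \eqref{eq:prob} their probabilities sum to one.
Both claims follow.

(ii) Let $Y=X-w$.
By Lemma~\ref{lem:extra}(i), the two assignments in question are $\ch(w,c(Y_p,q))$ and $\ch(w,c(Y,K))$.
By part (i), applied to $Y$, they have the same distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuum}]
As $\eta$ has no ties, $D$ is continuous, and almost surely the ranks at each firm are distinct.
The proof has three parts.

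\medskip\noindent\emph{At most one solution.}
Suppose that $D_f(c)<D_f(c')$ for every $f$.
Then $c_f<c'_f$ for every $f$.
Otherwise $S=\{f:c_f\ge c'_f\}$ is nonempty, and (S) gives $\sum_{f\in S}D_f(c)\ge\sum_{f\in S}D_f(c')$.

Now fix $\gamma$ and $f$, and consider the capacities $\gamma+t(1,\dots,1)$ as $t$ varies.
Whenever two solutions for the same $t$ differ in coordinate $f$, those coordinates bound a nonempty open interval.
By the previous paragraph, intervals arising from different $t$ are disjoint.
So only countably many $t$ admit two solutions.
The set of capacities with two solutions is $\sigma$-compact, because $D$ is continuous, and by Fubini's theorem it has measure zero.

\medskip\noindent\emph{The distribution of $D(c(X,q))$.}
In case (i) we use the Mecke equation \citep[Chapter 4]{LP}.
It states that $\int\E[h(x,X)]\,\eta^+(dx)=\E\sum_{x\in X}h(x,X-x)$ for every measurable $h\ge0$.
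For measurable $\psi\ge0$ it gives
\begin{align*}
\E\big[D_f(c(X,q))\,\psi(c(X,q))\big]
&=\E\sum_{x\in X}\one\big[\ch(x,c(X-x,q))=f\big]\,\psi(c(X-x,q))\\
&=q_f\,\E\big[\psi(c(X,q+e_f))\big].
\end{align*}
The second equality is Lemma~\ref{lem:extra}(ii): exactly $q_f$ workers $x$ contribute, and each has $c(X-x,q)=c(X,q+e_f)$.
Applying this repeatedly, for nonnegative integers $j_f$ we obtain
\begin{equation}\label{eq:moments}
\E\prod_fD_f(c(X,q))^{j_f}=\prod_fq_f(q_f+1)\cdots(q_f+j_f-1).
\end{equation}
These are the joint moments of independent Gamma variables with shapes $q_f$.
They determine the distribution, since its moment generating function is finite near the origin.

In case (ii) no filler is hired, for otherwise all $n$ real workers would have an offer and there would be more than $\sum_fq_f$ hires.
The same is true with $n+1$ workers and quotas $q+e_f$.
So $D_f(c(X,q))$ is the conditional probability that one further independent draw from $\eta$ chooses $f$ at $c(X,q)$.
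Write $X_n$ for the population with $n$ draws.
Exchangeability of the $n+1$ draws and Lemma~\ref{lem:extra}(ii) give
\[
\E\big[D_f(c(X_n,q))\,\psi(c(X_n,q))\big]=\frac{q_f}{n+1}\,\E\big[\psi(c(X_{n+1},q+e_f))\big].
\]
The joint moments are therefore the right side of \eqref{eq:moments} divided by $(n+1)(n+2)\cdots(n+\sum_fj_f)$.
These are the stated Dirichlet moments, and they determine a distribution with bounded support.

\medskip\noindent\emph{Conclusion.}
In case (i), $D(c(X,q))$ has a positive density on $(0,\infty)^F$.
Hence the image of $D$, which is $\sigma$-compact, contains almost every $\gamma$, and $c(\eta,\gamma)$ is defined almost everywhere.
It is measurable, because $D$ maps closed sets to $\sigma$-compact sets.
In both cases $\Gamma=D(c(X,q))$ has a density, so almost surely $c(X,q)=c(\eta,\Gamma)$.
The statement about a further worker follows from Lemma~\ref{lem:extra}(i).
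\end{proof}

Theorem~\ref{thm:core} needs two elementary estimates.
The first is a case of an inequality of \citet{DS}.

\begin{lemma}\label{lem:max}
Let $S_0=0,S_1,\dots,S_n$ be the partial sums of independent variables with mean zero and finite variance, and let $M=\max_jS_j$.
Then $\E[M]\le\sqrt{\Var(S_n)}$.
\end{lemma}

\begin{proof}
Doob's maximal inequality gives $\lambda\Pr[M\ge\lambda]\le\E[S_n\one[M\ge\lambda]]$ for $\lambda>0$.
Integrating over $\lambda$ gives $\E[M^2]\le2\E[MS_n]$, that is, $\E[(M-S_n)^2]\le\E[S_n^2]$.
Since $\E[M]=\E[M-S_n]$, the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $\eps=1-p$, and let $T_m$ be the number of tosses needed for $m$ heads.
For $m\ge4$ and $k\ge m$, put $\Lambda(k)=\Pr[T_{m-1}=k]/\Pr[T_m=k]$.
Then
\[
0\le1-\E[\Lambda(T_m)]\le\frac1{\eps m}\qquad\text{and}\qquad\Var(\Lambda(T_m))\le\frac{20}{\eps m}.
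\]
\end{lemma}

\begin{proof}
Put $j=k-m$.
From $\Pr[T_m=k]=\binom{k-1}{m-1}p^m\eps^j$ we obtain, for $i=1,2,3$,
\begin{equation}\label{eq:inverse}
\frac{\Pr[T_m=k]}{(j+1)\cdots(j+i)}=\frac{(p/\eps)^i}{(m-1)\cdots(m-i)}\,\Pr[T_{m-i}=k].
\end{equation}
The case $i=1$ shows that $\Lambda(k)=(m-1)\eps/(p(j+1))$.
Also $\E[\Lambda(T_m)]=\Pr[T_{m-1}\ge m]=1-p^{m-1}$.
The quantity $m\eps p^{m-1}$ is a binomial probability, so $p^{m-1}\le1/(\eps m)$.
This proves the first claim.

For the second, note that
\[
\frac1{(j+1)^2}\le\frac1{(j+1)(j+2)}+\frac3{(j+1)(j+2)(j+3)}.
\]
Summing \eqref{eq:inverse} over $k\ge m$ for $i=2$ and $i=3$ then gives
\[
\E[\Lambda(T_m)^2]\le\frac{m-1}{m-2}+\frac{3p(m-1)}{\eps(m-2)(m-3)}\le1+\frac{2\eps+18p}{\eps m}\le1+\frac{18}{\eps m},
\]
where we used $m\ge4$.
Finally, $(\E[\Lambda(T_m)])^2\ge1-2p^{m-1}\ge1-2/(\eps m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
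(i) Put $p=1-\eps$.
A worker who takes part with probability $p'\le p$ can be thought of as passing two independent trials, with success probabilities $p'/p$ and $p$.
By conditioning on the first trials, we may assume that every worker other than $w$ takes part with probability exactly $p$.

Let $Y$ be the full population without $w$.
For $f\in F_w$ and a quota vector $k$, put
\[
\varphi_f(k)=\one\big[\ch(w,c(Y,k))\succeq_wf\big].
\]
Let $K$ be the random quotas of Algorithm~\ref{alg:coins}, and let $K^f$ be the random quotas that it generates from $q-e_f$.
By Lemma~\ref{lem:least}, the event $\ch(w,c(Y_p,q-e_f))\succeq_wf$ is contained in the event $\ch(w,c(Y_p,q))\succeq_wf$.
By Lemma~\ref{lem:extra}(iii), if $f$ is an alternative for $w$, then the second event occurs and the first does not.
Theorem~\ref{thm:main}(i) now gives, for $q_f\ge2$,
\begin{equation}\label{eq:difference}
\Pr[f\text{ is an alternative for }w]\le\E[\varphi_f(K)]-\E[\varphi_f(K^f)].
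\end{equation}

Let $G=\{f\in F_w:q_f\ge4\}$.
For $f\in G$, let $\Lambda_f$ be the ratio of Lemma~\ref{lem:ratio} with $m=q_f$, evaluated at $K_f$.
The vectors $K$ and $K^f$ have independent coordinates, whose distributions differ only at $f$.
Since $\varphi_f\ge0$, discarding the event $K^f_f=q_f-1$ gives $\E[\varphi_f(K^f)]\ge\E[\varphi_f(K)\Lambda_f]$.
Put $Z_f=\E[\Lambda_f]-\Lambda_f$.
By Lemma~\ref{lem:ratio}, the right side of \eqref{eq:difference} is at most
\[
\E[\varphi_f(K)(1-\Lambda_f)]\le\E[\varphi_f(K)Z_f]+\frac1{\eps q_f}.
\]
For $f\in F_w\setminus G$ we bound the probability of being an alternative by $1\le3/(\eps q_f)$.
Summing over $F_w$ gives
\[
\E[a(w)]\le\E\Big[\sum_{f\in G}\varphi_f(K)Z_f\Big]+3\sigma^2.
\]

Order $G$ from the bottom of $w$'s list to the top.
Whatever the value of $K$, the firms with $\varphi_f(K)=1$ form an initial segment of this order.
The sum inside the expectation is therefore at most the largest partial sum of the $Z_f$.
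These variables are independent and have mean zero, and by Lemma~\ref{lem:ratio} their variances add up to at most $20\sigma^2$.
Lemma~\ref{lem:max} bounds the expectation by $\sqrt{20}\,\sigma\le5\sigma$.

(ii) Put $\varphi_f(\gamma)=\one[\ch(w,c(\eta,\gamma))\succeq_wf]$.
By Theorem~\ref{thm:continuum}, inequality \eqref{eq:difference} holds with Gamma vectors in place of $K$ and $K^f$.
The ratio of the Gamma densities with shapes $q_f-1$ and $q_f$, evaluated at $\Gamma_f$, is $\Lambda_f=(q_f-1)/\Gamma_f$.
It has mean $1$ and variance $1/(q_f-2)$.
Hence $\E[a(w)]\le\E\sum_{f\in F_w}\varphi_f(\Gamma)(1-\Lambda_f)$, and Lemma~\ref{lem:max} applies as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Fix $\mu$ and, for the moment, fix the firms' rankings.
When $U_f\ne\emptyset$, let $u_f$ be the member of $U_f$ that $f$ likes best, and let $f$ point to $\mu(u_f)$ if $u_f$ is matched.
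A stable $\mu$ is worker-optimal if and only if these pointers contain no cycle.
This is the stable improvement cycle theorem of \citet{EE}, in the case of strict priorities.

Define a matrix $R$ row by row.
Row $f$ is $0$ if $f$ belongs to a blocking pair.
Otherwise it is $e_f$ if $U_f=\emptyset$, and $e_f-e_{\mu(u_f)}$ if $U_f\ne\emptyset$.
If $\mu$ is unstable, then $R$ has a zero row.
If $\mu$ is stable and the pointers contain a cycle, then the rows of that cycle sum to zero.
In the remaining case, ordering the firms along the pointers makes $R$ triangular with unit diagonal.
Thus $\det R$ is the indicator that $\mu=\mu_W$.

Row $f$ depends only on the ranking of $f$, and its expectation is $A_f(\mu)$.
The rows are independent and the determinant is linear in each, so $\Pr[\mu=\mu_W]=\E[\det R]=\det A(\mu)$.

Under uniform tie-breaking, $\pi_f(w)=0$ unless $w$ lies in the best class that meets $U_f$ and no member of $\mu(f)$ lies in a worse class.
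If these conditions hold, and the class of $w$ contains $i$ members of $\mu(f)$ and $j$ members of $U_f$, then $\pi_f(w)=i!\,(j-1)!/(i+j)!$.
So the probability of any matching can be computed exactly in polynomial time.
All these probabilities have the product of the factorials of the class sizes as a common denominator.

Suppose that a set $\mathcal M$ of outcomes has been found, starting from $\mathcal M=\emptyset$.
If their probabilities sum to one, we stop.
Otherwise choose a class with at least two members, and consider each way of moving one member into a new class just above the rest.
The current lottery is the average of these refined lotteries, so in one of them $\mathcal M$ again has probability less than one.
We find such a refinement by computing determinants, and repeat.
After at most $|W||F|$ refinements all rankings are strict, so $\mathcal M$ has probability zero, and deferred acceptance returns a new outcome.
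Each outcome costs $O(s|W|^2|F|)$ determinants.
\end{proof}

\section{Example showing that the order of the bound is correct}\label{app:tight}

Let $L$ be a positive multiple of $4$, and let $q$ and $m$ be integers with $q<m\le4q/3$.
Put $p=q/m$ and $\eps=1-p\le1/4$.
There are $L$ firms, numbered modulo $L$, each with quota $q$.
There are $Lm$ workers $x=0,\dots,Lm-1$, and worker $x$ belongs to group $g(x)=\lfloor x/m\rfloor$.
Her list is
\[
g(x),\ g(x)+1,\ \dots,\ g(x)+L-1.
\]
Of two workers in different groups, a firm prefers the one who places it later on her list.
Within a group it prefers the smaller $x$.
Every worker has $\sigma^2=L/(\eps q)$.

Suppose that exactly $Lq$ workers take part, say $x_0<x_1<\dots<x_{Lq-1}$.
We have $0\le x_j-j\le L(m-q)$, so
\[
\frac jq-\frac{x_j}m=\frac{\eps j}q-\frac{x_j-j}m\in[-\eps L,\eps L].
\]
As $L/4$ is an integer, it follows that $|\lfloor j/q\rfloor-g(x_j)|\le L/4$.
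For each integer $t$ with $L/4\le t\le3L/4-1$ we therefore have
\begin{equation}\label{eq:range}
0\le\lfloor j/q\rfloor+t-g(x_j)\le L-1.
\end{equation}
Let $\mu_t$ assign $x_j$ to firm $\lfloor j/q\rfloor+t$.
This fills every firm.

To see that $\mu_t$ is stable, extend the indices to all integers by $x_{j+Lq}=x_j+Lm$, with both numbers naming the same worker.
Then \eqref{eq:range} holds for all $j$, and its middle term is the place of the worker's firm on her list, counted from zero.
A firm that $x_j$ prefers to her own can be written as an integer $f$ with $g(x_j)\le f<\lfloor j/q\rfloor+t$.
Its hires are the $x_i$ with $\lfloor i/q\rfloor+t=f$.
Each has $i<j$, and so $x_i<x_j$.
If $g(x_i)<g(x_j)$, then $x_i$ places $f$ later on her list than $x_j$ does.
If $g(x_i)=g(x_j)$, then $x_i$ is the smaller member of the same group.
In both cases $f$ prefers $x_i$ to $x_j$, and the pair does not block.

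The $L/2$ values of $t$ give each participant $L/2$ different stable partners, and hence at least $L/2-1\ge L/4$ alternatives.
Given that a particular worker $w$ takes part, the probability that exactly $Lq$ workers do so is
\[
\binom{Lm-1}{Lq-1}p^{Lq-1}\eps^{L(m-q)}=\binom{Lm}{Lq}p^{Lq}\eps^{L(m-q)}\ge\frac1{\sqrt{8Lq\eps}}.
\]
The last step uses the standard estimate $\binom nk(k/n)^k(1-k/n)^{n-k}\ge\sqrt{n/(8k(n-k))}$ for $0<k<n$ \citep[Chapter 10]{MS}.
Therefore
\[
\E[a(w)]\ge\frac L{4\sqrt{8Lq\eps}}\ge\frac{\sigma}{12}.
\]
Whenever $\sigma\le1$, this is within a constant factor of Theorem~\ref{thm:core}(i).

\newpage

\end{document}
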